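\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,booktabs,array,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Transmission-Rights Pricing \\ in a Multi-Stage Linear Cournot Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can the pricing of a small interconnector discipline a duopoly that trades in $N$ stages? We study pure-strategy equilibria with known linear demand, equal constant domestic costs, and an import capacity that is a fraction $\eps\le 1/4$ of the competitive demand. A fixed flow leaves a markup of order $1/N$. We construct a congestion charge, committed to in advance and contingent on forward trades, whose unique equilibrium outcome has a markup of order at most $(2/9)^{\max\{N-L,0\}}/\min\{N,L\}$, where $L=1+\lceil\log_2\log_2(1/\eps)\rceil$. Among deterministic policies that act on the duopoly only through imports, this is optimal up to a constant factor whenever $N\le\frac12\log_2(1/\eps)$. Such policies can attain marginal-cost pricing if and only if $\eps\ge 2^{1-N}$.
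\end{abstract}

\section*{Introduction}

Wholesale electricity is traded several times before it is delivered: months ahead, a day ahead, and finally on the spot market. It is also traded between zones, over interconnectors whose capacity can be allocated as Physical Transmission Rights (PTRs). Where a zone has only two large producers, both features are sources of competition, and both seem weak. In the standard model, $N$ trading stages reduce the markup only in proportion to $1/N$. An interconnector that carries one percent of the demand, run at full load, reduces it by one percent.

The issue is a practical one in Europe, where recent studies examine the rents in long-term transmission rights \cite{stiewe} and the competitive effects of transmission constraints \cite{xu}. De Belloy de Saint-Li\'enard, Marecek and Kungurtsev \cite{source} model the European setting as two coupled duopolies. They observe that a market operator can benefit from the prisoner's dilemma that draws generators into the day-ahead market. They also propose the congestion charge $\eta$, possibly negative, as a regulatory instrument. Their analysis has two settlement stages and does not determine how much this instrument can achieve.

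We study that question for any number of stages. We build on Allaz and Vila \cite{av}, to whom the rate $1/N$ is due, and on the analysis of transmission rights and market power by Joskow and Tirole \cite{jt}. That unused capacity can discipline producers is an old idea. Borenstein, Bushnell and Stoft \cite{bbs} show it for a line between two markets, and Harris and Wiens \cite{hw} for a public firm that commits to making up any shortfall. In both cases the capacity needed is proportional to the size of the market. Ferreira \cite{ferreira} sustains competitive prices with infinitely many forward stages, but as one of a continuum of equilibria. With capacity constraints, a forward stage can even reduce efficiency \cite{caw}.

For a domestic duopoly with equal constant costs, known linear demand and pure strategies, we present:
\begin{itemize}
\item a committed tariff with a unique equilibrium outcome, whose guaranteed markup falls by a factor $2/9$ per stage after about $\log_2\log_2(1/\eps)$ stages, where $\eps$ is the relative size of the line (Theorem~\ref{thm:upper}). A continuous tariff based on total volumes achieves the factor $1/2$ (Theorem~\ref{thm:cont});
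\item a lower bound that matches the first tariff up to an absolute constant when $N\le\frac12\log_2(1/\eps)$. It holds in every equilibrium of every deterministic policy that acts on the duopoly only through imports (Theorem~\ref{thm:lower});
\item the exact capacity that such policies need for marginal-cost pricing, which halves with each stage (Theorem~\ref{thm:zero}).
\end{itemize}
We borrow three ideas from repeated games: the use of the worst continuation as a punishment \cite{abreu}, the backward propagation of incentives from the end of a finite horizon \cite{bk}, and Conlon's observation that smooth games amplify tiny incentives very quickly \cite{conlon}. Here all stages sell into a single delivery period, so a deviation changes the market in which it is punished. The factor $2/9$ comes from this feature. To our knowledge, neither the exponential rate nor a lower bound over all such transmission policies was known.

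\section{Cournot competition in a multi-stage market with imports}

\subsection{Introduction to the model}

We use market A of \cite[Sec.~II]{source}, with one demand scenario and $N\ge1$ stages. The first $N-1$ stages are forward markets and the last is the spot market. The data are:
\begin{itemize}
\item $q=D-Q$: the inverse demand, for total sales $Q\ge0$. Quantities are scaled so that the slope is one.
\item $\alpha_A$: the marginal cost of the domestic generators 1 and 2, which have no capacity limit.
\item $\alpha_B$: the marginal cost of the importers 3 and 4, including any physical cost of transmission.
\item $K=K_3+K_4$: the import capacity, where $K_j\ge0$ is the quantity of PTRs held by importer $j$.
\item $a=D-\alpha_A$: the demand at domestic marginal cost.
\end{itemize}
The \emph{markup} is $u=q-\alpha_A=a-Q$. We write $z_+=\max\{z,0\}$ and assume throughout that $0<K\le a/4$. Put
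\begin{gather*}
\eps=K/a,\qquad \lambda=\log_2(1/\eps),\qquad L=1+\lceil\log_2\lambda\rceil,\\
\Phi_N=\frac{a}{\min\{N,L\}}\Big(\frac29\Big)^{(N-L)_+}.
\end{gather*}
Note that $L\ge2$ and $\lambda\le2^{L-1}<2\lambda$.

At each stage the generators simultaneously choose nonnegative sales, the importers within their remaining rights. Sales are observed before the next stage. As in \cite{av} and \cite[Sec.~I and III]{source}, there is no arbitrage.

\begin{assumption}[No arbitrage]
The price at each stage equals the spot price that results from the sales made so far, including that stage, and from the strategies played afterwards.
\end{assumption}

An \emph{equilibrium} is a pure subgame-perfect equilibrium: at no history can a generator increase the profit on its present and future sales by changing its present sale.

\begin{table}[t]
\centering
\begin{tabular}{|m{1.9cm}|m{5.7cm}|}
\toprule
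\textbf{Symbol} & \textbf{Definition}\\
\midrule
$t$ & The number of stages left, including the present one\\
$R$ & The residual: $a$ minus the past sales of 1 and 2\\
$f_i$ & The present sale of generator $i$\\
$y_i$ & Its sales in the later stages\\
$x_i=f_i+y_i$ & Its present and future sales\\
$w_i=R-f_j$ & The residual left to it by its rival $j$\\
$m\in[0,K]$ & The flow: total imports over all $N$ stages\\
\bottomrule
\end{tabular}
\caption{Notation at a history, for $\{i,j\}=\{1,2\}$.}
\label{tab:notation}
\end{table}

Table~\ref{tab:notation} gives the notation for the play that follows a history. Its \emph{outcome} is $(u,x_1,x_2,m)$. Generator $i\in\{1,2\}$ earns $ux_i$, and
\begin{equation}\label{eq:id}
R=u+x_1+x_2+m,\qquad w_i=x_i+u+y_j+m.
\end{equation}
A generator can always sell nothing, so by backward induction equilibrium profits are nonnegative. Hence
\begin{equation}\label{eq:neg}
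u<0\ \Longrightarrow\ x_1=x_2=0.
\end{equation}
In particular $u\ge0$ at the start of the game, where $R=a>K$.

For $t\ge0$, let $\varphi_t$ be the inverse of $u\mapsto u+2tu_+$. Thus $\varphi_t(z)=z/(2t+1)$ for $z\ge0$ and $\varphi_t(z)=z$ for $z<0$.

\subsection{Generation game}

In the spot market, generator $i\in\{1,2\}$ maximizes $f(w_i-m-f)$ over $f\ge0$, which gives
\begin{equation}\label{eq:spot}
x_1=x_2=u_+,\qquad u=\varphi_1(R-m).
\end{equation}
Suppose that nothing has been imported yet and that importers pay $\eta$ per unit. Then importer $j$ sells
\[
\min\{K_j,(u+\alpha_A-\alpha_B-\eta)_+\}.
\]
These conditions are necessary and sufficient, since each profit is concave. They have a unique solution, because they make $u+x_1+x_2+m$ a continuous increasing bijection of $u\in\mathbb R$.

The operator can therefore induce any flow $m\in[0,K]$. Let $\theta(m)$ be the least $\theta\ge0$ with $\min\{K_3,\theta\}+\min\{K_4,\theta\}=m$. It suffices to set
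\begin{equation}\label{eq:eta}
\eta=\varphi_1(R-m)+\alpha_A-\alpha_B-\theta(m),
\end{equation}
which is continuous in $(R,m)$.

\subsection{Forward-market equilibrium with a fixed flow}

The benchmark is the result of Allaz and Vila. We recall its proof, as we also need it for negative residuals.

\begin{lemma}[\cite{av}]\label{lem:av}
Suppose that $t$ stages are left and that the flow will be $m$ whatever generators 1 and 2 do. Then their game has a unique equilibrium, with $u=\varphi_t(R-m)$, $f_i=u_+$ and $x_i=tu_+$.
\end{lemma}

\begin{proof}
We use induction from the empty game $t=0$. Put $z=w_i-m$. A sale $f$ leads to the markup $v=\varphi_{t-1}(z-f)$ and the profit $v(f+(t-1)v_+)$. This equals $v(z-tv)$ if $v\ge0$, and $vf$ otherwise. The unique best response is therefore $f_i=(R-m-f_j)_+/(2t)$. This contraction has the unique fixed point $f_1=f_2=(R-m)_+/(2t+1)$.
\end{proof}

A closed line thus gives the markup $a/(2N+1)$, and a line at full load gives $(a-K)/(2N+1)$.

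\section{Model 1: Congestion charges that depend on the forward trades}

\subsection{Description of the model}

The rights $K_3,K_4$ are fixed. A \emph{tariff} specifies the charge $\eta$ on the imports sold at each stage, as a function of the sales of earlier stages. The operator commits to it before trading begins. Generators 1 and 2 neither pay nor receive anything under it.

Our tariffs close the line in the forward stages by setting $\eta>D-\alpha_B$. If an importer sells forward nonetheless, this charge stays in force until the end. No further imports then occur, and Lemma~\ref{lem:av} describes the rest of the game. Such a sale makes a strict loss, so it occurs in no equilibrium.

By \eqref{eq:eta}, it remains to choose an \emph{import rule}: a flow $m\in[0,K]$ for each sequence of domestic forward sales. We call an outcome \emph{implementable at $(t,R)$} if, with $t$ stages left and residual $R$, some import rule has an equilibrium and all its equilibria have this outcome. The outcomes of Lemma~\ref{lem:av} are implementable.

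For $t\ge2$, the profit to which the operator can hold a generator that faces $w_i=w$ is
\[
G_t(w)=\sup_{f\ge0}\ \inf\ v\,(f+y_i).
\]
The infimum is over the outcomes $(v,y_1,y_2,m)$ implementable at $(t-1,w-f)$. By symmetry, $G_t$ does not depend on $i$.

\subsection{Resolution of the model}

We alternate two steps. A strong threat implements an outcome with a low price, and that outcome serves as a stronger threat one stage earlier.

\subsubsection*{1) From threats to outcomes}

\begin{lemma}\label{lem:enforce}
Let $t\ge2$, $u>0$, $x_1,x_2\ge tu$ and $m\in[0,K]$. Put $R=u+x_1+x_2+m$. If
\[
ux_i>G_t(x_i+tu+m)\qquad(i=1,2),
\]
then $(u,x_1,x_2,m)$ is implementable at $(t,R)$.
\end{lemma}

\begin{proof}
Give generator $i$ the target $f_i^*=x_i-(t-1)u$ for its present sale. Then $R-f_j^*=x_i+tu+m$. The rule has three cases.

\textbf{Case 1:} both meet their targets. Fix the flow at $m$. Since $R-f_1^*-f_2^*-m=(2t-1)u$, Lemma~\ref{lem:av} gives the required outcome.

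\textbf{Case 2:} only $i$ misses its target. Continue with an implementable outcome that leaves $i$ a profit below $ux_i$, its present sale included. The hypothesis provides one.

\textbf{Case 3:} both miss. Fix the flow at $0$, except at the profile $f_1=f_2=R/(2t+1)$, where it is fixed at $K$.

The targets form a strict equilibrium of the present stage. No profile in Case 2 is an equilibrium, because $i$ gains by meeting its target.

Consider a profile in Case 3 other than the exceptional one. By Lemma~\ref{lem:av}, some generator has a profitable deviation in the game with flow $0$. By continuity it has an interval of them. One of these avoids both its target and the exceptional profile, and so is profitable under our rule.

At the exceptional profile, if it belongs to Case 3, profits are strictly lower than they would be with flow $0$. A sufficiently small deviation is therefore profitable.
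\end{proof}

\subsubsection*{2) From outcomes to threats}

The first threat is the flow $K$. By the proof of Lemma~\ref{lem:av}, for $0<w\le a$,
\begin{equation}\label{eq:G2}
G_2(w)\le\frac{(w-K)_+^2}{8}\le\frac{(1-\eps)^2w^2}{8}.
\end{equation}
Put $\Gamma_2=8/(1-\eps)^2$. Given $\Gamma_t>4t$, let $b_t>t$ be the larger root of $(b+t)^2=\Gamma_tb$, and put
\begin{equation}\label{eq:rec}
\sigma_t=\frac{1+2b_t}{1+t+b_t},\qquad
\Gamma_{t+1}=(1+b_t)\frac{(1+\sigma_t)^2}{\sigma_t}.
\end{equation}
Then $1<\sigma_t<2$ and $\Gamma_{t+1}\ge4(1+b_t)>4(t+1)$, so the recursion is well defined.

\begin{lemma}\label{lem:threat}
For every $t\ge2$:
\begin{enumerate}
\item[(i)] $G_t(w)\le w^2/\Gamma_t$ for $0<w\le a$;
\item[(ii)] for $0<R\le a$ and $\xi_1,\xi_2\in[t,b_t)$, the outcome with $u=R/(1+\xi_1+\xi_2)$, $x_i=\xi_iu$ and $m=0$ is implementable at $(t,R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
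For $t=2$, (i) is \eqref{eq:G2}. For any $t$, (i) implies (ii) by Lemma~\ref{lem:enforce}, since $(\xi+t)^2<\Gamma_t\xi$ on $[t,b_t)$. It remains to deduce (i) for $t+1$ from (ii) for $t$. Write $b=b_t$ and $\sigma=\sigma_t$.

Let generator $i$ face $w$ and sell $f$, leaving $r=w-f$. If $r\le0$, the flow $0$ gives it a profit of at most $0$. If $r>0$, an outcome from (ii) with markup $v$ gives it $v(w-(1+\xi_j)v)$. Let $\xi_j$ tend to $b$, and either let $\xi_i$ tend to $b$ or take $\xi_i=t$. The limiting markups are $r/(1+2b)$ and $\sigma r/(1+2b)$. With $s=\frac{(1+b)r}{(1+2b)w}$, the smaller limiting profit is
\[
\frac{w^2}{1+b}\,\min\{s(1-s),\ \sigma s(1-\sigma s)\}.
\]
If $s\le1/(1+\sigma)$, the first entry is at most $\sigma/(1+\sigma)^2$. Otherwise $\sigma s\ge\sigma/(1+\sigma)\ge1/2$, and the second entry satisfies the same bound.
\end{proof}

\subsubsection*{3) The markup with $N$ stages}

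\begin{lemma}\label{lem:growth}
For $N\ge L$ we have $b_N\ge\frac L3\left(\frac92\right)^{N-L}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

\begin{theorem}[Exponential decay of the markup]\label{thm:upper}
For every $N$, some tariff has a unique equilibrium outcome, with no imports and $u\le\frac32\Phi_N$. For every prescribed $m\in[0,K]$, some tariff has a unique equilibrium outcome, with flow $m$ and $u\le14\Phi_N$.
\end{theorem}

\begin{proof}
For $N\le L$, a fixed flow gives $u\le a/(2N)\le\Phi_N$. Let $N>L$, so that $a/(2b_N)\le\frac32\Phi_N$ by Lemma~\ref{lem:growth}. The first claim follows from Lemma~\ref{lem:threat}(ii) with $\xi_1=\xi_2$ within $1/2$ of $b_N$.

For the second claim put $\xi=b_N/9$. It suffices to reach $u\le a/(2\xi)$. If $\xi<N$, the fixed flow $m$ does so. Otherwise take $u=(a-m)/(1+2\xi)$ and $x_1=x_2=x=\xi u$. Then $x\ge Nu$ and $x\ge\frac25\cdot\frac34a>m$. Hence
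\[
G_N(x+Nu+m)\le\frac{9x^2}{\Gamma_N}=\frac{b_N}{\Gamma_N}\,ux<ux,
\]
and Lemma~\ref{lem:enforce} applies.
\end{proof}

\subsection{An analysis of the first model}

In the first tariff of Theorem~\ref{thm:upper}, no power crosses the border in equilibrium and the operator spends nothing. The line serves only to start a chain of threats, which the duopolists carry out against each other. Table~\ref{tab:numbers} shows that a few stages already give a large effect.

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
Stages $N$ & 2 & 3 & 4 & 5 & 6\\
\midrule
Full load & 0.198 & 0.141 & 0.110 & 0.090 & 0.076\\
Tariff & 0.158 & 0.063 & 0.019 & 0.0047 & 0.0011\\
\bottomrule
\end{tabular}
\caption{The markup $u/a$ for $\eps=0.01$, rounded. The last row is the value $1/(1+2b_N)$ approached in Lemma~\ref{lem:threat}.}
\label{tab:numbers}
\end{table}

\begin{remark}
Compare this with a free, unlimited line and $\alpha_B=\alpha_A$. In the linear equilibrium of four generators, each sells $s_tu$ over the last $t$ stages, where $s_1=1$ and $s_{t+1}=1+3s_t$. The markup is $a/(2\cdot3^N-1)$. Its limiting factor $1/3$ per stage is worse than $2/9$.
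\end{remark}

Our tariff uses individual positions, and it relies on a discontinuity to remove unwanted equilibria. Exponential decay needs neither.

\begin{theorem}[A continuous tariff]\label{thm:cont}
For $N\ge L$, there is an import rule whose flow and spot charge \eqref{eq:eta} are continuous functions of the $N-1$ total domestic forward volumes, and which has a unique equilibrium outcome, with $m=0$ and
\[
u\le\frac{2a}{L}\,2^{-(N-L)}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

\section{Model 2: Arbitrary policies for transmission rights}

\subsection{Description}

A \emph{policy} is any deterministic, history-dependent rule for allocating, pricing, withdrawing or forcing the use of import rights, subject to the following assumption.

\begin{assumption}[Action through imports only]\label{ass:policy}
The flow lies in $[0,K]$ after every history. Imports cannot react to the simultaneous spot sales of generators 1 and 2. These two generators face no restriction on their sales, and neither pay nor receive anything under the policy.
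\end{assumption}

This covers all tariffs, as well as auctions and resale between the importers, and the use-it-or-lose-it and use-it-or-sell-it rules applied to them. It does not cover purchases of rights by generators 1 and 2, or the wedge between day-ahead and spot prices in \cite[Sec.~II]{source}. Both involve payments by or to the domestic generators.

We fix any policy and any of its equilibria. The lower bounds use only $0\le m\le K$, relations \eqref{eq:id}--\eqref{eq:spot}, and the optimality of the domestic sales. For $\Gamma,\Omega>0$, we say that \emph{$J_t(\Gamma,\Omega)$ holds} if, at every history with $t$ stages left and for $i=1,2$,
\[
w_i\ge\Omega\ \Longrightarrow\ ux_i\ge w_i^2/\Gamma.
\]

\subsection{Resolution of the model}

\subsubsection*{1) The last stages}

Close to delivery, a small line cannot move the market far from the outcome of Lemma~\ref{lem:av}. A generator can therefore secure a fixed fraction of its profit there.

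\begin{lemma}\label{lem:base}
$J_1(16,2K)$ holds, and $J_\tau(16\tau,5^{2^\tau}K)$ holds for $2\le\tau\le N$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

\subsubsection*{2) The earlier stages}

Further from delivery, one defence works against every policy: sell a third of the residual left by the rival.

\begin{lemma}\label{lem:third}
Suppose that $J_t(\Gamma,\Omega)$ holds.
\begin{enumerate}
\item[(i)] At a history with $t$ stages left and $R\ge0$, put $s=R-\min\{x_1,x_2\}$. Then $R/2\le s\le R$. If $s\ge\Omega$, then $u\ge s/\Gamma$.
\item[(ii)] If $t<N$, then $J_{t+1}(\frac92\Gamma,3\Omega)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:id} and \eqref{eq:neg}, $x_1+x_2\le R$, which gives the bounds on $s$. Say $x_2\le x_1$. Then
\[
w_1=R-f_2\ge R-x_2=s\ge x_1.
\]
If $s\ge\Omega$, then $ux_1\ge s^2/\Gamma$, and hence $u\ge s/\Gamma$.

(ii) Let generator $i$ face $w\ge3\Omega$ and deviate by selling $w/3$. This leaves the residual $r=2w/3$. Apply (i) to the resulting history. There $s\in[w/3,2w/3]$, so the markup is at least $s/\Gamma$. The generator later sells at least $r-s$, so its total sales are at least $w-s$. Its profit is at least
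\[
\frac{s(w-s)}{\Gamma}\ge\frac{2w^2}{9\Gamma}.
\]
Its equilibrium profit can be no lower.
\end{proof}

\subsubsection*{3) The lower bound}

\begin{theorem}[Optimality]\label{thm:lower}
Let $N\le\frac12\log_2(1/\eps)$. Every equilibrium of every policy satisfies
\[
u\ge\frac1{32}\Big(\frac29\Big)^6\,\Phi_N.
\]
\end{theorem}

\begin{proof}
Let $\tau=\min\{N,\max\{1,L-6\}\}$. Put $\Omega=2K$ if $\tau=1$, and $\Omega=5^{2^\tau}K$ otherwise. By Lemmas~\ref{lem:base} and~\ref{lem:third}(ii),
\[
J_N\big(16\tau(9/2)^{N-\tau},\ 3^{N-\tau}\Omega\big)
\]
holds. We claim that $2\cdot3^{N-\tau}\Omega\le a$. If $\tau=1$, this follows from $4\cdot3^{N-1}\le4^N\le a/K$. Otherwise $2^\tau\le2^{L-6}<\lambda/16$, and
\[
2\cdot3^{N-\tau}5^{2^\tau}\le3^{\lambda/2}\,5^{\lambda/16}\le2^\lambda=a/K,
\]
because $3^8\cdot5<2^{16}$.

Lemma~\ref{lem:third}(i), applied at the start of the game, now gives
\[
u\ge\frac{a}{32\tau}\Big(\frac29\Big)^{N-\tau}.
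\]
Finally, $\tau\le\min\{N,L\}$ and $N-\tau\le(N-L)_++6$.
\end{proof}

We have not optimized the constant. For $N>\lambda/2$ we have $\Phi_N\le K(9/2)^L(8/9)^{\lambda/2}=O(K)$. So for all $N$, the least attainable markup is $\Phi_N$ up to an absolute constant factor and an additive term $O(K)$.

\begin{remark}
The factor $2/9$ requires a discontinuity. Suppose that later equilibrium sales depend continuously on each present domestic sale. In the proof of Lemma~\ref{lem:third}(ii), $s$ is then a continuous function of the residual $r$ chosen by the deviator, with $s(w/2)\le w/2\le s(w)$. The deviator can thus obtain $s=w/2$ and earn $w^2/(4\Gamma)$. For such equilibria Theorem~\ref{thm:lower} holds with $1/4$ in place of $2/9$, also in the definition of $\Phi_N$.
\end{remark}

\subsubsection*{4) Marginal-cost pricing}

\begin{theorem}[Exact capacity threshold]\label{thm:zero}
If $K<2^{1-N}a$, every equilibrium of every policy has $u>0$. If $K\ge2^{1-N}a$, some tariff has an equilibrium, and all its equilibria have $u=0$.
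\end{theorem}

\begin{proof}
We first show by induction that $u>0$ at every history with $t$ stages left and $R>2^{t-1}K$. For $t=1$ this follows from \eqref{eq:spot}. Let $t\ge2$. By \eqref{eq:id} and \eqref{eq:neg}, $f_1+f_2\le R$, so some generator has $w_i\ge R/2>2^{t-2}K$. A small positive sale leaves a residual above $2^{t-2}K$, and so earns it a positive profit. Its equilibrium profit $ux_i$ is therefore positive, and $u>0$.

Conversely, for $0\le R\le2^{t-1}K$ we construct an import rule that has an equilibrium, and whose equilibria all have $u=0$. If $t=1$ or $R=0$, fix the flow at $R$. Otherwise give each generator the target $R/2$.
\begin{itemize}
\item If one meets its target and the other sells at most $R/2$, the new residual lies in $[0,2^{t-2}K]$. Use the rule for $t-1$ stages.
\item If one meets its target and the other sells more, fix the flow at $0$. The latter generator makes a loss.
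\item If both miss, proceed as in Case 3 of Lemma~\ref{lem:enforce}.
\end{itemize}
The targets form an equilibrium, because no deviation earns more than $0$. Profiles of the second and third kinds are not equilibria, and those of the first kind give $u=0$.
\end{proof}

For example, a line of one percent of the demand suffices with eight stages, and not with seven.

\subsection{Consequences for regulatory policies}

\subsubsection{Social welfare}

Treating congestion charges as transfers, the welfare generated in market A is
\[
\tfrac12(a^2-u^2)+(\alpha_A-\alpha_B)m.
\]
The first best has $u=0$, with $m=K$ if imports are cheaper and $m=0$ otherwise.

\begin{corollary}
For $N\le\frac12\log_2(1/\eps)$, the infimum of the welfare loss over all policies and their equilibria is $\Theta(\Phi_N^2)$, with absolute constants. A tariff with a unique equilibrium outcome attains this order.
\end{corollary}

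\begin{proof}
The loss is at least $u^2/2$, with equality at the first-best flow. Apply Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} with that flow.
\end{proof}

\subsubsection{Requirements to use the line}

A rule that forces the full use of the rights after every history removes all threats. By Lemma~\ref{lem:av}, it returns the market to the rate $1/N$. If full use is required only in equilibrium, Theorem~\ref{thm:upper} retains the exponential rate. With the two stages of \cite{source}, the trade-off between flow and markup can be found exactly.

\begin{proposition}
Let $N=2$ and $m\in[0,K]$. Over all policies and equilibria with flow $m$, the infimum of the markup is the solution $u$ of
\begin{equation}\label{eq:two}
a-m=u+2\big(\sqrt{2u}+\sqrt{K-m}\big)^2.
\end{equation}
Tariffs with a unique equilibrium outcome approach it.
\end{proposition}

\begin{proof}
If $w_i>K$, selling $(w_i-K)/4$ forward yields a markup of at least $(w_i-K)/4$ by \eqref{eq:spot}. Hence $8ux_i\ge(w_i-K)_+^2$. Since $w_i=x_i+2u+m$, this is equivalent to
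\[
\big(\sqrt{x_i}-\sqrt{2u}\big)^2\le K-m.
\]
So $a-m=u+x_1+x_2$ is at most the right side of \eqref{eq:two}, which increases with $u$.

If $m=K$, the fixed flow attains the bound. If $m<K$, take $u$ slightly above the solution and $x_1=x_2=(a-m-u)/2$. Then $x_i>2u$ and $8ux_i>(w_i-K)_+^2$, so Lemma~\ref{lem:enforce} applies by \eqref{eq:G2}.
\end{proof}

For $K=a/20$, the infimum is $0.19a$ at full load and $0.10a$ with no flow.

\section{Conclusion and future work}

In a linear duopoly, trading stages and transmission pricing reinforce each other. A line of relative size $\eps$ needs about $\log_2\log_2(1/\eps)$ stages to change the order of the markup. From then on, for $N\le\frac12\log_2(1/\eps)$, the best markup falls at the rate $2/9$ per stage. The congestion charge alone achieves this, and no policy satisfying Assumption~\ref{ass:policy} improves on it by more than a constant factor. The markup can be removed entirely if and only if $N\ge1+\log_2(1/\eps)$.

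Between these two ranges of $N$, we only show that the best markup is $O(K)$ and that zero is not attained. Mixed equilibria and randomized policies are not covered. Our tariffs also require commitment and exact knowledge of demand and costs. It would be useful to know how much of the gain survives uncertain demand and unequal domestic costs.

\clearpage
\onecolumn
\appendix

\subsection{Growth of the threats (Lemma~\ref{lem:growth})}\label{app:growth}

The definition of $b_t$ gives $(b_t-t)^2=b_t(\Gamma_t-4t)\ge t(\Gamma_t-4t)$. Put $\gamma_t=(b_t-t)/t$. Since $\Gamma_2-8\ge16\eps$, we have $\gamma_2\ge\sqrt{8\eps}\ge2\sqrt\eps$. Since $\Gamma_{t+1}-4(t+1)\ge4(b_t-t)$, we have
\[
\gamma_{t+1}^2\ge\frac{4t}{t+1}\,\gamma_t\ge2\gamma_t .
\]
By induction, $\gamma_t\ge2\eps^{2^{1-t}}$. As $2^{L-1}\ge\lambda$, we have $\eps^{2^{1-L}}\ge1/2$. Hence $\gamma_L\ge1$, that is, $b_L\ge2L$.

Next, $(1+b_t)\sigma_t=1+2b_t-t\sigma_t$ and $\sigma_t<2$, so \eqref{eq:rec} gives
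\[
\Gamma_{t+1}=(1+b_t)\Big(2+\frac1{\sigma_t}\Big)+(1+b_t)\sigma_t\ge\frac92b_t+\frac72-2t .
\]
Consequently
\[
b_{t+1}=\Gamma_{t+1}-2(t+1)-\frac{(t+1)^2}{b_{t+1}}\ge\Gamma_{t+1}-3(t+1)\ge\frac92b_t-5t+\frac12 .
\]
For $t\ge2$ this implies $b_{t+1}-\frac53(t+1)\ge\frac92\big(b_t-\frac53t\big)$. Since $b_L-\frac53L\ge L/3$, the lemma follows. \qed

\subsection{A continuous tariff (Theorem~\ref{thm:cont})}\label{app:cont}

For $R>0$, define the \emph{outcome with excess $h$} at $(t,R)$ as follows:
\[
x_1=x_2=u,\ \ m=hu\quad(t=1);\qquad\qquad x_1=x_2=(t+h)u,\ \ m=0\quad(t\ge2).
\]
The markup is determined by \eqref{eq:id}. In both cases $x_j+m=(t+h)u$. Put
\[
h_1=\eps,\qquad h_{t+1}=h_t+\sqrt{h_t^2+(t+1)h_t}.
\]
We construct rules that implement every excess $h\in[0,h_t]$ at $(t,R)$, for $0<R\le a$. For $t=1$, choose the flow $hR/(3+h)$, which is at most $K$.

\textbf{The rule.} Suppose the rules for $t$ stages are given. Let $T=t+1$ and $h\in[0,h_T]$, so that
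\begin{equation}\label{eq:h}
h^2\le h_t(T+2h).
\end{equation}
The target markup is $u^*=R/(1+2T+2h)$. For $v>0$ put
\[
g(v)=\min\{h_tv,\ h(v-u^*)_+\},\qquad \rho(v)=(2t+1)v+\nu g(v),
\]
where $\nu=1$ if $t=1$ and $\nu=2$ otherwise. The map $\rho$ is a continuous increasing bijection of $(0,\infty)$.

Let $r=R-f_1-f_2$. If $r\le0$, fix the flow at $0$. If $r>0$, put $v=\rho^{-1}(r)$ and continue with the rule for excess $g(v)/v\in[0,h_t]$. Its markup is $v$, by the definition of $\rho$. By \eqref{eq:id}, generator $i$ then earns
\begin{equation}\label{eq:pay}
v\,\big(w_i-Tv-g(v)\big).
\end{equation}
In the next two steps we measure quantities in units of $u^*$, so that $u^*=1$ and $R=1+2T+2h$.

\textbf{Existence.} The sales $f_1=f_2=1+h$ give $r=2t+1$, hence $v=1$, $m=0$, $x_i=T+h$ and $w_i=2T+h$. Deviations with $r\le0$ earn at most $0$. For the others, \eqref{eq:pay} is the larger of
\[
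v\big(w_i-Tv-h(v-1)_+\big)\qquad\text{and}\qquad v\big(w_i-(T+h_t)v\big).
\]
The first function is concave, with one-sided derivatives $h$ and $0$ at $v=1$. Its maximum is therefore the candidate profit $T+h$. The second is at most $(2T+h)^2/(4(T+h_t))$. This is at most $T+h$, because \eqref{eq:h} gives $h^2\le4h_t(T+h)$.

\textbf{Uniqueness.} Consider any equilibrium. If $r\le0$, some generator has $f_i>0$. If $r<0$, it makes a loss. If $r=0$, it earns nothing, and would gain by selling slightly less. So $r>0$, and the markup $v$ is positive.

Each generator can lower $v$ by selling more, so the left derivative of \eqref{eq:pay} is nonnegative. Together with $R\ge v+x_1+x_2$, this gives
\begin{equation}\label{eq:left}
x_i\ge v\big(T+g'(v-)\big),\qquad R\ge v\big(1+2T+2g'(v-)\big).
\end{equation}
Suppose $v>1$. If $g'(v-)=h$, then \eqref{eq:left} reads $R\ge vR$, which is false. Otherwise $h>h_t$, $v>h/(h-h_t)$ and $g'(v-)=h_t$. Then \eqref{eq:left} gives
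\[
R>\frac{h\,(1+2T+2h_t)}{h-h_t}\ge1+2T+2h=R.
\]
Here the second inequality is equivalent to $2h^2\le h_t(1+2T+4h)$, which follows from \eqref{eq:h}. This is again a contradiction.

So $v\le1$, and the continuation has excess $0$, with $y_i=tv$ and $m=0$. By \eqref{eq:left}, $f_i\ge v>0$, so each generator can also raise $v$. Hence $x_i\le v(T+g'(v+))\le v(T+h)$. It follows that $R=v+x_1+x_2\le vR$. Therefore $v=1$ and $x_1=x_2=T+h$, which completes the induction.

\textbf{Continuity.} The rule uses the sales of a stage only through their total. The next excess $g(v)/v$ is jointly continuous in $(h,R,r)$ for $R,r>0$. Residuals never increase, so the final flow is continuous in the volumes wherever the residual $r$ at the spot market is positive. At the remaining points, continuity follows from $0\le m\le r_+$. The charge \eqref{eq:eta} is then continuous as well.

\textbf{The markup.} From $h_{t+1}\ge\sqrt{(t+1)h_t}$ we get $2h_{t+1}/(t+1)\ge\sqrt{2h_t/t}$. Hence $2h_t/t\ge\eps^{2^{1-t}}$, and $h_L\ge L/4$. Also $h_{t+1}\ge2h_t$, so $h_N\ge\frac L4\,2^{N-L}$. The outcome with excess $h_N$ at $(N,a)$ has $m=0$ and $u\le a/(2h_N)$, as required. \qed

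\subsection{Profits in the last stages (Lemma~\ref{lem:base})}\label{app:base}

In the spot market, a generator with $w_i\ge2K$ can earn at least $(w_i-K)^2/4\ge w_i^2/16$. This is $J_1(16,2K)$.

Now fix $\omega\ge K$. We call the equilibrium \emph{$E$-close at $t$} if, at every history with $t$ stages left and $R\le\omega$,
\[
|x_j+m-tu_+|\le E\qquad(j=1,2).
\]
By \eqref{eq:spot}, it is $K$-close at $1$. Suppose that it is $E$-close at some $t<N$, where $K\le E\le\omega$. We prove two claims.

\textbf{Claim 1.} \emph{At any history with $t+1$ stages left, a generator with $5E\le w_i\le\omega$ earns at least $(w_i-5E)^2/(4(t+1))$.}

Put $v_0=(w_i-5E)/(2(t+1))\ge0$ and $r=(2t+1)v_0+2E\le w_i$. Let the generator sell $w_i-r$, and let $(v,y_1,y_2,m')$ be the outcome from the resulting history, whose residual is $r\le\omega$. We have $r=v+(y_1+m')+(y_2+m')-m'$ and $0\le m'\le E$. Closeness gives
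\[
r-2E\le v+2tv_+\le r+3E,\qquad\text{and hence}\qquad v_0\le v\le v_0+\frac{5E}{2t+1}.
\]
Since $(t+1)/(2t+1)\le2/3$, the total sales of the generator are
\[
w_i-v-(y_j+m')\ge w_i-(t+1)v-E\ge w_i-(t+1)v_0-\tfrac{13}{3}E\ge(t+1)v_0 .
\]
The deviation thus earns at least $(t+1)v_0^2$, which proves the claim.

\textbf{Claim 2.} \emph{The equilibrium is $6\sqrt{\omega E}$-close at $t+1$.}

Take a history with $t+1$ stages left and $R\le\omega$. If $u<0$, then $x_i=0$ by \eqref{eq:neg}, and the claim follows from $m\le E\le\sqrt{\omega E}$. Let $u\ge0$ and put $S=x_i+(t+1)u$. Closeness at the next history on the equilibrium path and \eqref{eq:id} give $|w_i-S|\le E$. Since $w_i\le\omega$, we get $S\le2\omega$.

If $S\ge6E$, Claim 1 gives $4(t+1)ux_i\ge(S-6E)^2$, and so
\[
\big(x_i-(t+1)u\big)^2=S^2-4(t+1)ux_i\le12ES .
\]
If $S<6E$, the left side is at most $S^2\le12ES$ as well. In both cases
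\[
|x_i+m-(t+1)u|\le\sqrt{24\,\omega E}+E\le6\sqrt{\omega E}.
\]

\textbf{Conclusion.} Let $\tau\ge2$. Consider a history with $\tau$ stages left and a generator with $w_i\ge5^{2^\tau}K$, and take $\omega=w_i$. The sequence defined by $E_1=K$ and $E_{t+1}=6\sqrt{\omega E_t}$ is increasing, and
\[
E_t=36\,\omega\Big(\frac{K}{36\,\omega}\Big)^{2^{1-t}},\qquad
E_{\tau-1}\le36\,\omega\cdot5^{-4}\le\frac{\omega}{10}.
\]
By repeated use of Claim 2, the equilibrium is $E_{\tau-1}$-close at $\tau-1$. By Claim 1, the generator earns at least $(\omega/2)^2/(4\tau)=w_i^2/(16\tau)$. \qed

\end{document}
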